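# Approximation Limits of Worst-Case Adaptive Submodular Cover and Maximization with Listed Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the guarantees of Yuan and Tang for worst-case submodular utilities can be improved in polynomial time. We consider deterministic policies, an explicit list of the possible realizations, and integer-valued utilities that are worst-case monotone, worst-case submodular and minimal dependent. For maximization under a budget, the known ratio is $(1-1/e)/2\approx0.316$ and the known barrier is $1-1/e$. We prove that any ratio above $9/19\approx0.474$ is NP-hard to achieve, and we give a $9/20$-approximation. For minimum-cost cover with any fixed target $Q\ge2$, we prove that the best ratio is exactly $H(Q)=1+\frac12+\dots+\frac1Q$ unless P = NP. Both lower bounds hold for truncated coverage functions with correlated states.

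## 1. Introduction

This paper concerns the limits of efficient adaptive selection when a solution is judged by its worst outcome. A decision maker buys items one at a time, and each purchase reveals the state of that item. For example, a physician orders tests in sequence and wants a plan that works for every patient. One goal is to reach a target utility $Q$ at the smallest worst-case cost. The dual goal is to secure the largest worst-case utility within a budget.

Yuan and Tang (2023) studied both goals for *worst-case submodular* utilities. For the first they obtained the ratio $\ln(Q/\eta)+1$, where $\eta$ is the gap between $Q$ and the next attainable utility. For the second they obtained $(1-1/e)/2$. The barriers they point to come from the special case of a single realization. In that case the best ratio under a budget is $1-1/e$ (Khuller et al. 1999, Sviridenko 2004). The cover problem is hard within $(1-\varepsilon)\ln Q$ when $Q$ grows (Dinur and Steurer 2014), but for integer utilities and fixed $Q$ it is solved exactly by enumeration.

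We show that adaptivity makes both problems strictly harder. The following results concern deterministic policies and integer utilities that satisfy the assumptions of Yuan and Tang, with the realizations listed in the input. The lower bounds assume P ≠ NP.

- **Maximization.** The best polynomial-time ratio lies between $9/20$ and $9/19$ (Theorems 3 and 5). In particular, neither $1-1/e$ nor $1/2$ is attainable. We do not determine the exact constant.
- **Cover.** For every fixed $Q\ge2$, the best polynomial-time ratio is exactly $H(Q)$, and the greedy policy attains it (Theorem 2).
- **Extra budget.** Multiplying the budget by any constant below $3/2$ does not permit a ratio above $1/2$ (Corollary 1).

All the lower bounds come from one reduction (Theorem 1). It starts from a finite table of marginal gains on which every strategy does badly, and it hides a shortcut behind a set cover instance. The difficulty is that worst-case submodularity forbids an observation to raise the worst-case marginal utility of any item. We arrange that the shortcut reveals *when the marginal utilities stop falling*.

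**Additional related works.** Worst-case submodularity is due to Tang (2022), who proved the ratio $1-1/e$ under a cardinality constraint. Our result therefore separates budget constraints from cardinality constraints. Listed realizations are the input model of Guillory and Bilmes (2010) and Grammel et al. (2016). We borrow from Guillory and Bilmes the idea of indexing realizations by the elements of a set cover instance. Their hard instances of this kind have target $1$, for which the worst-case submodular problem is trivial. For expected cost, see Golovin and Krause (2011), Al-Thani et al. (2022), and the lower bound for the greedy policy by Harris and Nagarajan (2024).

With a single realization, the better of the greedy solution and the best item has ratio about $0.4294$ (Kulik et al. 2021, Baliga et al. 2026). Hence no sharper analysis of Yuan and Tang's policy can reach $9/20$. The Greedy+Max algorithm of Yaroslavtsev et al. (2020) has ratio $1/2$ in that setting, and our policy adapts its last step. Starting greedy from a chosen item, and setting aside one expensive item in the analysis, are also known ideas (Khuller et al. 1999, Feldman et al. 2020).

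## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $H(m)=\sum_{i\in[m]}1/i$.

### 2.1. Items and States

There is a set $E$ of $n$ items with positive rational costs $c(e)$, and $c(S)=\sum_{e\in S}c(e)$. A *realization* $\phi:E\to O$ assigns a state to each item, and $U^+$ is the set of realizations that can occur. A *partial realization* $\psi$ is the restriction of some $\phi\in U^+$ to a set $\mathrm{dom}(\psi)$. We then call $\phi$ *consistent* with $\psi$. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$.

### 2.2. Policy and Worst-Case Submodularity

A *policy* $\pi$ deterministically maps its observations to a new item or to the decision to stop. It selects the set $E(\pi,\phi)$ under $\phi$.

The utility $f(S,\phi)$ is *minimal dependent* if it depends only on the restriction $\psi$ of $\phi$ to $S$. We then write it as $f(\psi)$. Define
$$c_{wc}(\pi)=\max_{\phi\in U^+}c(E(\pi,\phi)),\qquad f_{wc}(\pi)=\min_{\phi\in U^+}f(E(\pi,\phi),\phi).$$
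For $e\notin\mathrm{dom}(\psi)$, let $\Delta_{wc}(e\mid\psi)$ be the minimum of $f(\psi\cup\{(e,\phi(e))\})-f(\psi)$ over all $\phi\in U^+$ consistent with $\psi$. The *density* of $e$ at $\psi$ is $\Delta_{wc}(e\mid\psi)/c(e)$.

**Definition 1.** A minimal dependent utility with $f(\emptyset)=0$ is *admissible* if it is worst-case submodular and worst-case monotone, that is,
$$\Delta_{wc}(e\mid\psi)\ge\Delta_{wc}(e\mid\psi')\ge0\quad\text{whenever }\psi\subseteq\psi'\text{ and }e\notin\mathrm{dom}(\psi').$$

## 3. Problem Formulation

In the *cover problem*, $f(E,\phi)=Q$ for all $\phi\in U^+$. We minimize $c_{wc}(\pi)$ subject to $f_{wc}(\pi)\ge Q$, and $c^*$ denotes the optimum. In the *maximization problem*, we maximize $f_{wc}(\pi)$ subject to $c_{wc}(\pi)\le B$, and $\mathrm{OPT}$ denotes the optimum.

An instance is *listed* if $U^+$ is part of the input and $f$ is admissible, integer-valued and computable in polynomial time. An algorithm must return a policy whose decisions take polynomial time. We can then compute $c_{wc}$ and $f_{wc}$ by running the policy on every realization. Yuan and Tang's maximization policy also needs such an evaluation, to choose between its two candidates. Cuong and Xu (2016) discuss the difficulty of this step when realizations are exponentially many.

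Our upper bounds use the following inequality, which is contained in the analyses of Tang (2022) and Yuan and Tang (2023).

**Lemma 1.** *Let $f$ be admissible. For every policy $\pi$ and partial realization $\psi$, there is $S\subseteq E\setminus\mathrm{dom}(\psi)$ with $c(S)\le c_{wc}(\pi)$ and*
$$\sum_{e\in S}\Delta_{wc}(e\mid\psi)\ge f_{wc}(\pi)-f(\psi).$$

*Proof:* Simulate $\pi$ from the beginning while maintaining a partial realization $\chi$, initially $\psi$. If $\pi$ selects $e\in\mathrm{dom}(\chi)$, answer $\chi(e)$. Otherwise answer with a state attaining $\Delta_{wc}(e\mid\chi)$, and add this observation to $\chi$.

Let $S$ be the set of added items. Any realization consistent with the final $\chi$ produces this run, so $c(S)\le c_{wc}(\pi)$ and, by monotonicity, $f(\chi)\ge f_{wc}(\pi)$. By worst-case submodularity, adding $e$ raised $f(\chi)$ by at most $\Delta_{wc}(e\mid\psi)$. $\Box$

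## 4. Reduction Design and Analysis

We first describe the tables used by the reduction. A position represents a situation of a policy. Its level is the utility collected so far, and its price is a lower bound on the cost paid so far.

**Definition 2 (Gain table).** A *gain table* consists of:

- finitely many *types* $k$, with positive rational costs $c(k)$;
- finitely many *positions* $p$, with integer *levels* $\ell(p)\ge0$ and *prices* $s(p)\ge0$, including an initial position $p_0$ with $\ell(p_0)=s(p_0)=0$;
- an integer *gain* $g(p,k)\ge0$ for every position and type;
- for some pairs with $g(p,k)>0$, a position $\delta(p,k)$ called the *reply*.

For integers $Q>L$ and rationals $X>C>0$, it is a *$(Q,L,C,X)$-table* if all levels are at most $L$ and the following conditions hold.

- **(T1)** If $p'=\delta(p,k)$, then $\ell(p')=\ell(p)+g(p,k)$ and $s(p')\le s(p)+c(k)$. Moreover, $0\le g(p,k')-g(p',k')\le g(p,k)$ for every type $k'$.
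- **(T2)** If $g(p,k)>0$ and there is no reply, then $s(p)+c(k)\ge X$.
- **(T3)** Every position $p$ has a *certificate*: a multiset of types of total cost at most $C$ whose gains at $p$ sum to at least $Q-\ell(p)$.

We reduce from gap set cover. The input is a family of sets with union $J$ and an integer $m\ge1$. For every constant $\kappa\ge1$, it is NP-hard to distinguish the case where at most $m$ sets cover $J$ from the case where every cover has more than $\kappa m$ sets (Bellare et al. 1993). Fix a table and a rational $\varepsilon\in(0,X-C)$, and take $\kappa=X/\varepsilon$.

**Items.** For each type $k$, create $2Q$ *main items* of that type, each of cost $c(k)$. For each set $A$ in the family, create a *probe* of cost $\varepsilon/m$.

**Histories.** A *history* $\sigma$ is a possibly empty sequence of distinct main items whose types follow a path of replies from $p_0$. Let $p(\sigma)$ be the end of that path, and put $\ell(\sigma)=\ell(p(\sigma))$. Every reply raises the level, so a history has at most $L$ items. The number of histories is therefore a constant.

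For a main item $e$ of type $k$, put $g(\sigma,e)=0$ if $e$ occurs in $\sigma$, and $g(\sigma,e)=g(p(\sigma),k)$ otherwise. If $\sigma$ is a prefix of $\sigma'$, then
$$g(\sigma',e)\le g(\sigma,e)\qquad\text{and}\qquad\ell(\sigma')+g(\sigma',e)\ge\ell(\sigma)+g(\sigma,e).\tag{1}$$
It suffices to check this when $\sigma'$ appends one item. If $e$ occurs in $\sigma$, both gains are zero. If $e$ is the appended item, its gain falls from $\ell(\sigma')-\ell(\sigma)$ to zero. Otherwise (T1) applies.

**Realizations.** The states are the histories. For each $j\in J$ and each history $\sigma$, the list $U^+$ contains the following realization $\phi_{j,\sigma}$.

- The probe of $A$ has state $\sigma$ if $j\in A$, and the empty history otherwise.
- A main item $e$ has state $\sigma$ if $g(\sigma,e)>0$. Otherwise its state is the shortest prefix $\tau$ of $\sigma$ with $g(\tau,e)=0$.

**Utility.** Any item in state $\tau$ covers the common points $[\ell(\tau)]$. A main item $e$ in state $\tau$ also covers the private points $\{e\}\times[g(\tau,e)]$. Let $F(\psi)$ be the number of points covered, and let $f=\min\{Q,F\}$.

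This construction has polynomial size. The states in a partial realization $\psi$ are all prefixes of one history. Let $\sigma(\psi)$ be the longest of them, or the empty history if $\psi=\emptyset$.

**Lemma 2.** *The utility $f$ is admissible.*

*Proof:* Minimal dependency and $f(\emptyset)=0$ are clear. Fix $\psi$, write $\sigma=\sigma(\psi)$, and let $\phi_{j,\sigma'}$ be any realization consistent with $\psi$. Then $\sigma$ is a prefix of $\sigma'$.

We claim that $\phi_{j,\sigma}$ is also consistent with $\psi$. We may assume $\sigma\ne\sigma'$, so no observed item has state $\sigma'$. Then the set of each observed probe omits $j$, and its state is empty under both realizations. The state of an observed main item is the shortest prefix of $\sigma'$ at which its gain vanishes. This is a prefix of $\sigma$, so the item has the same state under $\phi_{j,\sigma}$. The claim follows.

Now let $e$ be an unobserved main item, and let $\tau=\phi_{j,\sigma'}(e)$. If $\tau$ is a prefix of $\sigma$, observing $e$ raises $F$ by $g(\tau,e)$. Otherwise $\sigma$ is a prefix of $\tau$, and the increase is $\ell(\tau)-\ell(\sigma)+g(\tau,e)$. By (1), the increase is at least $g(\sigma,e)$ in both cases. Under $\phi_{j,\sigma}$ it equals $g(\sigma,e)$. Hence
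$$\Delta_{wc}(e\mid\psi)=\min\{g(\sigma(\psi),e),\ Q-f(\psi)\}.$$
Both terms are nonnegative, and neither increases when $\psi$ is extended.

An unobserved probe adds nothing under $\phi_{j,\sigma}$. Its worst-case marginal utility is therefore always zero. $\Box$

**Theorem 1.** *Fix a $(Q,L,C,X)$-table and a rational $\varepsilon\in(0,X-C)$. For listed instances with a truncated coverage utility and $f(E,\phi)=Q$ for all $\phi\in U^+$, it is NP-hard to distinguish between these cases:*

*(a) some policy has $c_{wc}(\pi)\le C+\varepsilon$ and $f_{wc}(\pi)=Q$;*

*(b) every policy with $c_{wc}(\pi)<X$ has $f_{wc}(\pi)\le L$.*

*Proof:* Consider a realization $\phi_{j,\sigma}$ and a minimal certificate for $p(\sigma)$. It has between $1$ and $Q$ members, all with positive gain. More than $Q$ items of each type lie outside $\sigma$, so we can represent the certificate by distinct main items outside $\sigma$. These items have state $\sigma$, cost at most $C$ in total, and cover at least $Q$ points. In particular, $f(E,\phi_{j,\sigma})=Q$.

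**Case 1: at most $m$ sets cover $J$.** Select their probes, at cost at most $\varepsilon$. One of the sets contains $j$, so the longest observed state is $\sigma$. Then select the items just described. This proves (a).

**Case 2: every cover has more than $\kappa m$ sets.** Let $c_{wc}(\pi)<X$. We answer the selections of $\pi$ while maintaining a history $\sigma$, initially empty, with three properties:

1. Some $j\in J$ lies outside the sets of all selected probes, and for every such $j$ the answers agree with $\phi_{j,\sigma}$.
2. Every selected main item $e$ has $g(\sigma,e)=0$.
3. The cost paid is at least $s(p(\sigma))$.

By property 1, the run so far occurs under a realization in $U^+$. So the total cost, including the next selection, is below $X$. There are three possibilities for that selection.

- *A probe.* Answer with the empty history. Fewer than $Xm/\varepsilon=\kappa m$ probes have been selected, so their sets still do not cover $J$.
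- *A main item $e$ with $g(\sigma,e)=0$.* Answer with the shortest prefix of $\sigma$ at which its gain vanishes.
- *A main item $e$ of type $k$ with $g(\sigma,e)>0$.* Here $s(p(\sigma))+c(k)<X$, so a reply exists by (T2). Append $e$ to $\sigma$ and answer with the new history. By (1), this is the shortest prefix at which the gain of $e$ vanishes. The earlier answers remain correct by property 2. Properties 2 and 3 persist by (1) and (T1).

When $\pi$ stops, it has covered no private point. Its utility is at most $\ell(\sigma)\le L$, which proves (b). $\Box$

We now apply the reduction to the cover problem.

**Theorem 2.** *Fix an integer $Q\ge2$. On listed instances of the cover problem with target $Q$, repeatedly selecting an item of largest density is an $H(Q)$-approximation. Achieving any constant ratio below $H(Q)$ is NP-hard.*

*Proof:* The upper bound is the usual harmonic argument (Chvátal 1979, Wolsey 1982). Suppose the missing utility is $R\ge1$, and the selected item $e$ raises the utility by $z$. Lemma 1 shows that $e$ has density at least $R/c^*$. Thus
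$$c(e)\le c^*\frac zR\le c^*\big(H(R)-H(R-z)\big).$$
Summing over the run gives $H(Q)c^*$.

For the lower bound we use the harmonic costs of the classical bad example for greedy set cover. Take types $k\in[Q]$ with $c(k)=1/k$. Take positions $p\in\{0,\dots,Q-1\}$ with $\ell(p)=p$ and $s(p)=H(Q)-H(Q-p)$. Put $g(p,k)=1$ if $k\le Q-p$, and $g(p,k)=0$ otherwise. For $p\le Q-2$, every type with positive gain has reply $p+1$.

A type with positive gain costs at least $1/(Q-p)$, and a reply lowers each gain by $0$ or $1$. This gives (T1). The only positive gain without a reply is at $p=Q-1$ and $k=1$, where $s(p)+c(k)=H(Q)$. Finally, $Q-p$ copies of type $Q-p$ form a certificate of cost $1$. We have a $(Q,Q-1,1,H(Q))$-table.

By Theorem 1, it is NP-hard to distinguish $c^*\le1+\varepsilon$ from $c^*\ge H(Q)$, for every sufficiently small fixed $\varepsilon>0$. $\Box$

**Tightness of the Cover Guarantee:** These instances have $\eta=1$, and $H(Q)>\ln Q+\gamma$, where $\gamma\approx0.577$ is Euler's constant. So the additive $1$ in $\ln(Q/\eta)+1$ cannot be replaced by $\gamma$ unless P = NP. For real-valued utilities we claim only this lower bound.

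**Corollary 1.** *Fix an integer $Q\ge2$ and $1\le\beta<H(Q)$. Unless P = NP, no polynomial-time algorithm for listed instances guarantees $c_{wc}(\pi)\le\beta B$ together with a ratio above $1-1/Q$ relative to the optimum for budget $B$.*

*Proof:* Use the same table with $B=1+\varepsilon$, where $\beta(1+\varepsilon)<H(Q)$. The returned policy would have worst-case utility above $Q-1$ in case (a) and at most $Q-1$ in case (b). $\Box$

## 5. Worst-Case Maximization Problem

### 5.1. No Ratio Above 9/19

Corollary 1 with $Q=2$ already excludes ratios above $1/2$. To go lower we use Table 1. Each type is named by its cost. An entry $g_i$ means gain $g$ with reply $p_i$, and a bold entry is a positive gain with no reply.

**Table 1.** A $(19,9,111,112)$-table.

| | $\ell$ | $s$ | 9 | 12 | 18 | 22 | 36 | 37 | 45 | 55 | 66 | 75 | Certificate |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
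| $p_0$ | 0 | 0 | $1_1$ | $1_1$ | $1_1$ | $4_2$ | $1_1$ | $6_3$ | $4_2$ | $6_3$ | $9_9$ | $9_9$ | $5\times22$ |
| $p_1$ | 1 | 9 | 0 | 0 | 0 | $3_2$ | 0 | $6_7$ | $3_2$ | $6_7$ | $8_9$ | $8_9$ | $3\times37$ |
| $p_2$ | 4 | 22 | 0 | 0 | 0 | 0 | 0 | $5_9$ | 0 | $5_9$ | $5_9$ | $5_9$ | $3\times37$ |
| $p_3$ | 6 | 37 | $1_4$ | $1_4$ | $1_4$ | 0 | $1_4$ | 0 | 0 | 0 | $3_6$ | **9** | $75+4\times9$ |
| $p_4$ | 7 | 46 | 0 | $1_5$ | $1_5$ | 0 | $1_5$ | 0 | 0 | 0 | **3** | **9** | $75+3\times12$ |
| $p_5$ | 8 | 58 | 0 | 0 | $1_6$ | 0 | $1_6$ | 0 | 0 | 0 | **3** | **9** | $75+2\times18$ |
| $p_6$ | 9 | 76 | 0 | 0 | 0 | 0 | **1** | 0 | 0 | 0 | **3** | **9** | $75+36$ |
| $p_7$ | 7 | 46 | 0 | 0 | 0 | $2_8$ | 0 | 0 | $2_8$ | 0 | **8** | **8** | $66+2\times22$ |
| $p_8$ | 9 | 68 | 0 | 0 | 0 | 0 | 0 | 0 | **2** | 0 | **8** | **8** | $66+45$ |
| $p_9$ | 9 | 59 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | **5** | **5** | **5** | $2\times55$ |

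The table anticipates three ways to begin. The greedy choice follows $p_0,p_2,p_9$ and runs out of budget. A policy that starts with type 37 enters $p_3,\dots,p_6$, which contain a scaled copy of the harmonic table for $Q=4$. The cheap types needed there must already have positive gain at $p_0$, and the positions $p_1,p_7,p_8$ answer a policy that starts with one of them.

**Theorem 3.** *On listed instances of the maximization problem, achieving any ratio above $9/19$ is NP-hard, even for truncated coverage utilities with values in $\{0,\dots,19\}$.*

*Proof:* We verify Definition 2 for Table 1. The next table lists every pair of positions joined by a reply. For each pair it gives the gain of the types with that reply, the largest decrease of any gain, and the smallest value of $s(p)+c(k)$.

| Pair | Gain | Largest decrease | Smallest $s(p)+c(k)$ | $s(p')$ |
|---|---|---|---|---|
| $p_0\to p_1$ | 1 | 1 | 9 | 9 |
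| $p_0\to p_2$ | 4 | 4 | 22 | 22 |
| $p_0\to p_3$ | 6 | 6 | 37 | 37 |
| $p_0\to p_9$ | 9 | 6 | 66 | 59 |
| $p_1\to p_2$ | 3 | 3 | 31 | 22 |
| $p_1\to p_7$ | 6 | 6 | 46 | 46 |
| $p_1\to p_9$ | 8 | 6 | 75 | 59 |
| $p_2\to p_9$ | 5 | 5 | 59 | 59 |
| $p_3\to p_4$ | 1 | 1 | 46 | 46 |
| $p_3\to p_6$ | 3 | 1 | 103 | 76 |
| $p_4\to p_5$ | 1 | 1 | 58 | 58 |
| $p_5\to p_6$ | 1 | 1 | 76 | 76 |
| $p_7\to p_8$ | 2 | 2 | 68 | 68 |

In each pair the level rises by the stated gain, and no gain increases. Hence (T1) holds.

For (T2), the cheapest bold entries in rows $p_3,\dots,p_9$ give $s(p)+c(k)=112$, $112$, $124$, $112$, $112$, $113$ and $114$.

For (T3), each certificate costs $110$ or $111$. Its gains plus the level sum to $20$ in row $p_0$ and to $19$ in every other row.

Apply Theorem 1 with $\varepsilon=1/2$ and set $B=111.5$. Then $\mathrm{OPT}=19$ in case (a) and $\mathrm{OPT}\le9$ in case (b). Evaluating a policy with ratio above $9/19$ would distinguish the two cases. $\Box$

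### 5.2. A 9/20-Approximation

We next show that Theorem 3 is nearly tight. Put
$$\alpha=\tfrac9{20},\qquad\lambda=1-\alpha=\tfrac{11}{20},\qquad\mu=1-2\alpha=\tfrac1{10}.$$

**Design of $\pi^\theta$.** The policy receives a guess $\theta>0$ of the optimum. Discard the items that cost more than $B$, and rescale costs and utilities so that $B=\theta=1$. An item is *affordable* if it is unselected and fits in the remaining budget. An item $e$ is an *opener* if
$$\frac2{11}<c(e)<\alpha\qquad\text{and}\qquad\Delta_{wc}(e\mid\emptyset)\ge\max\Big\{\frac{c(e)}2+\frac1{11},\ \frac{\lambda c(e)}{1-c(e)}\Big\}.\tag{2}$$

> **Algorithm 1: Open-and-Finish Greedy Policy $\pi^\theta$**
>
> Start with $\psi=\emptyset$. While $f(\psi)<\alpha$, apply the first applicable rule and add the observed state to $\psi$.
> 1. If an affordable item $e$ has $f(\psi)+\Delta_{wc}(e\mid\psi)\ge\alpha$, select it.
> 2. If $\psi=\emptyset$ and an opener exists, select any opener.
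> 3. If an affordable item has positive density, select an affordable item of largest density.
> 4. Stop.

Greedy selection can fail only if one of its steps makes a valuable item unaffordable. We will show that the item selected in the first such step is an opener, and that selecting an opener at the start always succeeds. The second part needs a numerical lemma, which we prove in the appendix.

**Lemma 3.** *Let $\frac2{11}<a<\alpha$ and $0<D\le\min\{\frac{\alpha-a}{1-a},\ \frac{79}{220}-\frac a2\}$. Define $q(d)=\max\{\frac1{\lambda+d},\frac a{\mu+d}\}$. For every $d\in[0,D]$,*
$$1-a-Dq(d)\ge\frac d\lambda\qquad\text{and}\qquad1-a-Dq(d)\ge a\min\Big\{1,\frac d\mu\Big\}.$$

**Theorem 4.** *If $f$ is admissible and $0<\theta\le\mathrm{OPT}$, then $c_{wc}(\pi^\theta)\le B$ and $f_{wc}(\pi^\theta)\ge\frac9{20}\theta$. Neither integer values nor a list of realizations is needed.*

*Proof:* The policy selects only affordable items, so it respects the budget. Work in the rescaled units, and suppose that some run selects $e_1,\dots,e_T$ and stops with utility below $\alpha$. Rule 1 never applies in this run.

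Let $\psi_t$ be the observation after $t$ selections, $r_t$ the remaining budget, and $d_t=\alpha-f(\psi_t)>0$. Let $\rho_t$ be the largest density of an affordable item at $\psi_t$, or zero if there is none. Since the policy stops, $\rho_T=0$. By Lemma 1, for each $t$ there is a set $S_t$ of unselected items with
$$c(S_t)\le1,\qquad\sum_{e\in S_t}\Delta_{wc}(e\mid\psi_t)\ge1-f(\psi_t)=\lambda+d_t.\tag{3}$$

*Step $u$* is the selection of $e_{u+1}$. If an unselected item $e$ is not affordable at $\psi_t$, then $r_{u+1}<c(e)\le r_u$ for exactly one $u<t$. We say that $e$ is *lost in step $u$*. Since rule 1 did not apply at $\psi_u$,
$$\Delta_{wc}(e\mid\psi_t)\le\Delta_{wc}(e\mid\psi_u)<d_u\qquad\text{and}\qquad c(e)>r_{u+1}.\tag{4}$$

**Case 1: there is no opener.** Call step $u$ *harmless* if $d_u\le\lambda r_{u+1}$. By (4), an item lost in a harmless step has density below $\lambda$ from then on. By (3), some item of $S_t$ has density at least $\lambda+d_t$. Therefore
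$$\rho_t\ge\lambda+d_t\quad\text{whenever steps }0,\dots,t-1\text{ are harmless.}\tag{5}$$

As $\rho_T=0$, there is a first step $t<T$ that is not harmless. Write $a=c(e_{t+1})$, $R=\lambda+d_t$ and $y=\Delta_{wc}(e_{t+1}\mid\emptyset)$. By (5) and worst-case submodularity, $y\ge aR$.

Also by (5), each step $u\le t$ multiplies $1-f(\psi_u)$ by at most $1-c(e_{u+1})$. This gives $R\le\exp(-(1-r_t))$ and $\lambda<R(1-a)$. Since step $t$ is not harmless, $R-\lambda>\lambda(r_t-a)\ge\lambda(1+\ln R-a)$. Consequently,
$$w(R):=2+\ln R-\frac R\lambda<a<1-\frac\lambda R.\tag{6}$$
The right inequality gives $a<\alpha$ and $y\ge aR>\lambda a/(1-a)$.

Inequality (6) also gives $R/\lambda-\lambda/R-\ln R>1$. The left side is increasing, because $1/\lambda+\lambda/R^2\ge2/R$. At $R=4/5$ it is below $0.991$. Hence $4/5<R\le1$.

The function $w$ is concave, with $w(1)=\frac2{11}$ and $w(\frac45)>0.322>\frac2{11}+\frac7{50}$. Therefore
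$$a>w(R)\ge\tfrac2{11}+\tfrac7{10}(1-R).$$
In particular, $a>\frac2{11}$. If $a\le\frac7{20}$, then
$$y\ge a-a(1-R)\ge a-\tfrac12\big(a-\tfrac2{11}\big)=\tfrac a2+\tfrac1{11}.$$
If $a>\frac7{20}$, then $y\ge\frac45a>\frac a2+\frac1{11}$. So $e_{t+1}$ satisfies (2) and is an opener, a contradiction.

**Case 2: there is an opener.** Then $e_1$ is an opener. Put $a=c(e_1)$ and $D=d_1$. Since $D\le\alpha-\Delta_{wc}(e_1\mid\emptyset)$, condition (2) gives the hypotheses of Lemma 3. We prove by induction that
$$\rho_t\ge1/q(d_t)\qquad\text{for }1\le t\le T,\tag{7}$$
which contradicts $\rho_T=0$.

Assume (7) for $1,\dots,t-1$, and let $1\le u<t$. Since $q$ is decreasing, steps $1,\dots,u$ all select items of density at least $1/q(d_u)$. Together these steps gain less than $D$, so they cost less than $Dq(d_u)$. Lemma 3 then gives
$$r_{u+1}>d_u/\lambda\qquad\text{and}\qquad r_{u+1}>a\min\{1,d_u/\mu\}.$$
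By (4), an item lost in step $u$ has density below $\lambda$ at $\psi_t$. If it also costs less than $a$, then $r_{u+1}<a$. This forces $r_{u+1}>ad_u/\mu$, so its density is below $\mu/a$.

Suppose first that $S_t$ contains no item lost in step $0$. By (3), it contains an item of density at least $\lambda+d_t$. That item was not lost in a later step either, so $\rho_t\ge\lambda+d_t$.

Suppose instead that $S_t$ contains an item lost in step $0$. This item costs more than $1-a$ and contributes less than $d_0=\alpha$ to (3). The other items of $S_t$ therefore cost less than $a$ in total and contribute more than $\mu+d_t$. One of them has cost below $a$ and density above $(\mu+d_t)/a$. It was not lost in step $0$, because $a<1-a$. It was not lost later, because its density exceeds $\mu/a$. Thus $\rho_t\ge(\mu+d_t)/a$.

In both situations (7) holds for $t$. $\Box$

It remains to find a suitable guess.

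**Theorem 5.** *Listed instances of the maximization problem have a deterministic polynomial-time $9/20$-approximation.*

*Proof:* Let $\pi^0$ be the empty policy. Call an integer $\theta\ge0$ *good* if $f_{wc}(\pi^\theta)\ge\alpha\theta$. This can be tested in polynomial time. Let $M=\max_{\phi\in U^+}f(E,\phi)$. Then $0$ is good and $3M+1$ is not.

Binary search, keeping a good lower endpoint and a bad upper endpoint, finds a good $\theta$ for which $\theta+1$ is bad. Theorem 4 implies $\theta+1>\mathrm{OPT}$. As $\mathrm{OPT}$ is an integer, $\theta\ge\mathrm{OPT}$, and so $f_{wc}(\pi^\theta)\ge\frac9{20}\mathrm{OPT}$. $\Box$

## 6. Appendix

*Proof of Lemma 3.* The function $q$ is convex and decreasing on $[0,\infty)$. It therefore suffices to check the first inequality at $d=0$ and $d=D$, and the second at $d=0$ and $d=\mu$. We use two quadratics, both positive everywhere because their discriminants are negative:
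$$22a^2-13a+2>0,\qquad28a^2-21a+4>0.\tag{8}$$

- **Both inequalities at $d=0$.** Since $a>\frac2{11}$, we have $q(0)=10a$. As $D\le\frac{\alpha-a}{1-a}$, it suffices that $10a(\alpha-a)\le(1-a)^2$. This follows from the first part of (8).

- **The second inequality at $d=\mu$.** We need $Dq(\mu)\le1-2a$, where $q(\mu)\le\max\{\frac{20}{11},5a\}$. It suffices that both $\frac{20}{11}(\alpha-a)$ and $5a(\alpha-a)$ are at most $(1-a)(1-2a)$. These bounds follow from the two parts of (8), respectively.

- **The first inequality at $d=D$, when $q(D)=1/(\lambda+D)$.** Put $z=\lambda+D$ and $x=a-\frac2{11}>0$. The claim becomes $z-\lambda^2/z\le\frac9{20}-\frac{11}{20}x$. The bound $D\le\frac{79}{220}-\frac a2$ gives $z\le\frac9{11}-\frac x2$. The function $z-\lambda^2/z$ is below $0.449$ at $z=\frac9{11}$, and its derivative exceeds $\frac{11}{10}$ on $(0,\frac9{11}]$. The claim follows.

- **The first inequality at $d=D$, when $q(D)=a/(\mu+D)$.** The claim becomes
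$$D+\frac{\lambda aD}{\mu+D}\le\lambda(1-a).$$
Since $D<\frac3{10}$, we have $\frac D{\mu+D}<\frac34$. For $a\le\frac25$, the right side minus the left side is therefore at least $\frac{21}{110}-\frac{37}{80}a>0$. For $a>\frac25$, we have $D\le\frac{\alpha-a}{1-a}<\frac1{12}<\mu$. The left side is then below $\frac1{12}+\frac{\lambda\alpha}2<0.21$, while the right side exceeds $\lambda^2>0.3$. $\Box$
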